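# Sharp Limits for Score-Based Calibration Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a calibration test can save by evaluating the scores of a model instead of sampling from it. For Gaussian predictions in dimension $d$ with condition number $\kappa=d^{o(1)}$, there is a sharp threshold at $Q_\star\approx\frac18\sqrt\kappa\log d$ score queries per prediction, which is half the cost of a Chebyshev sampler. Below the threshold no amount of data helps. An exact posterior model and one whose credible regions almost never cover can give every test exactly the same output distribution. Above the threshold, the optimal sample size with $Q$ queries in $r$ rounds is $(d/Q)^{(1+o(1))Q_\star/r+O(1)}$, and a Stein test attains it. For arbitrary unnormalized models, we show that a test which reliably detects errors in a predictive expectation can be used to compute that expectation.

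## 1 Introduction

A probabilistic model is calibrated if the target, conditionally on the prediction, follows the predicted distribution. Checking this matters in simulation-based inference, where an overconfident posterior can exclude the true parameter [Hermans et al., 2021]. The general test of Widmann et al. [2021] needs expectations under every prediction. For an unnormalized model, this means running a Markov chain for every validation point.

Glaser, Widmann, Lindsten and Gretton [2023] proposed a way around this cost. Their kernel calibration-conditional Stein discrepancy (KCCSD) test builds on the conditional goodness-of-fit test of Jitkrittum et al. [2020]. It evaluates the score of each prediction at the observed target and at a few shared base points, all in parallel. Its power guarantee is qualitative and concerns the exact kernel. This leaves open the question behind their work: can any test check calibration reliably at a much lower cost than sampling?

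Earlier lower bounds do not answer this question. The known blindness of score-based methods concerns separated modes [Wenliang and Kanagawa, 2020]. Lower bounds for calibration testing assume fully visible predictions [Lee et al., 2023, Gopalan et al., 2024].

The closest results are query lower bounds for Gaussian sampling [Chewi et al., 2023, Zhou and Suzuki, 2026] and for linear systems [Dereziński et al., 2026, Shamir, 2026], and the depth–width trade-off for Gaussian sampling of Dogariu [2026]. These concern the solution of a single instance. A calibration test need not solve any instance, because it can accumulate a tiny advantage over many predictions. A lower bound must therefore show that this advantage is zero, or find its precise order.

**Contributions** We answer the question in the negative and give the exact trade-off.

- In Section 3 we construct two data distributions that tests with fewer than about $Q_\star$ queries per prediction cannot distinguish, even with unlimited data. The model is calibrated under one and grossly miscalibrated under the other. The predictions are Gaussian, and the true posteriors are smooth and strongly log-concave.
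- In Section 4 we find the optimal sample size above the threshold, including the leading constant in its exponent. With at most $d^{1-\eta}$ queries per prediction, polynomial sample size requires the same order of sequential steps as the sampler.
- In Section 5 we show that, for arbitrary models, testing a predictive expectation allows one to compute it.

## 2 Background

**Notation** We write $P=P_{|X}$ for the prediction and $Y\in\mathbb R^d$ for the target. The score $s_P$ is the gradient of the log-density of $P$. Norms are Euclidean or operator norms, and $\Phi$ is the standard normal distribution function.

### 2.1 Calibration Tests with Score Access

A law $\mathbb P$ of the pair $(P,Y)$ is *calibrated* if $\mathbb P(Y\in\cdot\mid P)=P$ almost surely.

**Definition 2.1 (Score-based test).** An $(n,Q,r)$*-test* is a randomized algorithm that is given $n$ i.i.d. pairs $(P^i,Y^i)$. It sees the targets, and it accesses $P^i$ only through queries $z\mapsto s_{P^i}(z)$. Each prediction receives at most $Q$ queries, sent in at most $r$ batches, called rounds. A batch may depend on everything seen earlier, including answers from other predictions. Computation is unrestricted.

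The KCCSD test with $m$ base points [Glaser et al., 2023, Algorithm 3] is an $(n,m+1,1)$-test.

### 2.2 Gaussian Predictions

Let $\mathcal G(d,\kappa)$ be the set of Gaussians $\mathcal N(\mu,A^{-1})$ with $I\preceq A\preceq\kappa I$. Their scores are $s_P(z)=-A(z-\mu)$. After one extra query at $0$, a score query also yields the Hessian-vector product $Az$ and the log-density difference between $z$ and $0$. Our lower bounds therefore cover those oracles too.

**The testing problem** Fix a known unit vector $u$ and put $\Delta=u^\top(Y-\mu)$. A law with predictions in $\mathcal G(d,\kappa)$ is *biased* if

$$\mathbb E\Delta\ge10,\qquad \operatorname{Var}\Delta\le2,\qquad \mathbb E\|Y-\mu\|^2\le2d .$$

The predicted standard deviation of $u^\top Y$ is at most one. By Chebyshev's inequality, its central 95% interval then covers less than 4% of the time.

Let $n_\star(Q,r)$ be the least $n$ for which some $(n,Q,r)$-test rejects every calibrated law on $\mathcal G(d,\kappa)$ with probability at most $1/3$, and every biased law with probability at least $2/3$. Define

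$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad Q_\star=\frac{\log d}{4\log(1/\rho)},\qquad\text{so that}\quad\rho^{2Q_\star}=d^{-1/2}.$$

For large $\kappa$ we have $Q_\star\sim\frac18\sqrt\kappa\log d$. All asymptotic statements refer to $d\to\infty$ with $2\le\kappa\le d^{o(1)}$. In this regime $Q_\star\to\infty$ and $Q_\star=d^{o(1)}$.

**The cost of sampling** Our benchmark is the standard polynomial sampler [cf. Chewi et al., 2023, Appendix B]. Let $a$ and $b$ be the degree-$N$ Chebyshev truncations of $\lambda^{-1}$ and $\lambda^{-1/2}$ on $[1,\kappa]$. Both have error at most $\sqrt\kappa\rho^N$.

For $g\sim\mathcal N(0,I)$, Clenshaw's recurrence computes $Y+a(A)s_P(Y)+b(A)g$ with $N+2$ queries. Given $(P,Y)$, the law of this vector is within $O(\kappa^2\rho^N(\sqrt d+\|Y-\mu\|))$ of $P$ in total variation. Thus $(2+o(1))Q_\star$ queries produce an accurate sample. Comparing such samples with the targets detects bias from $O(1)$ pairs.

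## 3 A Query Threshold for Calibration Testing

**Theorem 3.1 (Invisible miscalibration).** Let $\kappa>1$, $Q\ge1$ and $k=2Q+1\le d$. There are laws $\mathbb P_0,\mathbb P_1$ with predictions in $\mathcal G(d,\kappa)$ such that:

1. $\mathbb P_0$ is calibrated.
2. For all $n$ and $r$, the output of every $(n,Q,r)$-test has the same distribution under $\mathbb P_0$ and $\mathbb P_1$.
3. Under $\mathbb P_1$ we have $\operatorname{Var}\Delta\le2$ and $\mathbb E\|Y-\mu\|^2\le2d$. With $W=(Y-\mu)^\top A(Y-\mu)$,

$$\mathbb E\Delta\ge\frac{\sqrt d\,\rho^k}{7k^{3/2}},\qquad \mathbb EW\ge d+\frac{d\rho^k}{20k^2},\qquad\operatorname{Var}W\le4d .$$

4. Under $\mathbb P_1$, the negative log-density of $Y$ given $X$ has Hessian between $I$ and $(\kappa+1)I$.

The proof is given in Section B. The model is the posterior of a linear inverse problem whose design is built from random orthogonal blocks. Under $\mathbb P_1$, the determinants of these blocks carry information about $Y$ that the model ignores.

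Much as a parity is hidden until its last bit is read, a determinant is perfectly hidden from $k-1$ matrix-vector products. Each determinant nevertheless shifts the posterior slightly, and the shifts of the $d/k$ blocks add up.

**Corollary 3.2.** Fix $\eta\in(0,1)$ and let $Q\le(1-\eta)Q_\star$. For large $d$, we have $n_\star(Q,r)=\infty$ for every $r$. Moreover, under $\mathbb P_1$ the expected coverage of the highest density region of any fixed level $1-\alpha<1$ tends to zero.

*Proof.* We have $\sqrt d\rho^k/k^2\ge\rho\,d^{\eta/2}/k^2\to\infty$, so $\mathbb P_1$ is biased for large $d$. Coverage requires $W$ to lie below the $(1-\alpha)$-quantile of $\chi^2_d$, which is at most $d+\sqrt{2d/\alpha}$. By Chebyshev's inequality, the probability of this event tends to zero. ∎

**Ill-conditioned models** The next result applies in any dimension, and to tests that spread their queries unevenly.

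**Proposition 3.3.** There is an absolute constant $c_0>0$ with the following property. Let $0<\varepsilon\le1/10$ and $3\le2Q+1\le\min(d-1,c_0\sqrt\kappa)$. There are a calibrated law $\mathbb P_0$ and a law $\mathbb P_1$ with $\mathbb P_1(\Delta>0)\ge\frac12+\varepsilon$, both on $\mathcal G(d,\kappa)$, for which the following holds. Any test that distinguishes them with error probabilities at most $1/3$ queries at least $c_0\varepsilon^{-2}$ predictions more than $Q$ times each, in expectation under $\mathbb P_0$.

The proof is given in Section B.3. A sampling-based test of the predicted median uses order $\varepsilon^{-2}$ pairs. The proposition shows that order $\varepsilon^{-2}$ predictions must each receive $\Omega(\min(d,\sqrt\kappa))$ queries, however many others are examined cheaply.

## 4 Trading Data for Queries and Rounds

**Theorem 4.1 (Optimal sample size).** Fix $\eta\in(0,1)$. Uniformly over $(1+\eta)Q_\star\le Q\le d^{1-\eta}$ and $r\ge1$,

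$$\frac{\log n_\star(Q,r)}{\log(d/Q)}=(1+o(1))\frac{Q_\star}{r}+O_\eta(1).$$

The lower bound holds for all $1\le Q\le d^{1-\eta}$.

The two bounds are proved in Sections C and D. Together with Corollary 3.2, they show that the sample size of fully adaptive tests drops from infinite to polynomial as $Q$ crosses $Q_\star$. Some upper limit on $Q$ is necessary, since $d+1$ parallel queries determine a Gaussian.

**An optimal Stein test** The ideal statistic is $\Delta=-(A^{-1}u)^\top s_P(Y)$. We replace $A^{-1}$ by a Chebyshev approximation of degree about $2Q_\star$ and split the residual polynomial into $J$ factors of degree $2r$. Random probes inserted between the factors allow all of them to be evaluated in parallel. Such probes go back to Hutchinson [1990], and Kong and Valiant [2017] use related products to estimate spectral moments.

Let $T_j$ be the Chebyshev polynomials and $t_1,\dots,t_J$ the roots of $T_J$. With $\chi(\lambda)=(\kappa+1-2\lambda)/(\kappa-1)$, define

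$$p_i(\lambda)=\frac{T_{2r}(\chi(\lambda))-t_i}{T_{2r}(\chi(0))-t_i},\qquad q_i(\lambda)=\frac{1-p_i(\lambda)}{\lambda}.$$

Both are polynomials of degree at most $2r$.

> **Algorithm 1: Probed Stein Calibration Test**
>
> **Parameters:** rounds $r$, probes per factor $m$, and $J=\lceil Q_\star/r\rceil$.
>
> For each pair $(P,Y)$:
> 1. Draw independent uniform $v_{ia}\in\{\pm1\}^d$ for $i\le J$ and $a\le m$. Put $\Pi_i=\frac1m\sum_av_{ia}v_{ia}^\top$.
> 2. Using $Av=s_P(0)-s_P(v)$, compute $A^tu$ and $A^tv_{ia}$ for $t\le r$. Query $s_P(Y)$ in the first round.
> 3. Set $x_0=u$ and $x_i=\Pi_ip_i(A)x_{i-1}$. Put $\hat x=\sum_{i=1}^J\Pi_iq_i(A)x_{i-1}$.
> 4. Record $\widehat\Delta=-\hat x^\top s_P(Y)$.
>
> Reject if the average of the recorded values exceeds $3$.

Step 3 needs no further queries. It involves only the numbers $v^\top A^tv'$ for starting vectors $v,v'$ and $t\le2r$, and these are inner products of vectors from Step 2.

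**Consequences for the KCCSD test** With $m+1\le(1-\eta)Q_\star$, the KCCSD test is inconsistent on Gaussian predictions, whatever kernel it uses on the targets. With up to $d^{1-\eta}$ base points, it needs $d^{\Omega_\eta(\sqrt\kappa\log d)}$ pairs in the worst case. This does not conflict with the universality of the exact kernel, whose evaluation is not limited to these queries.

## 5 Tests for General Unnormalized Densities

The lower bounds above hold for every model class that contains $\mathcal G(d,\kappa)$. The link between testing and integration needs no assumption on the class at all. Write $Pf=\int f\,\mathrm dP$.

**Proposition 5.1 (Tests compute expectations).** Let $\mathbb P$ be any calibrated law, let $f\colon\mathbb R^d\to[0,1]$ be measurable, and let $\varepsilon>0$. Suppose that an $(n,Q,r)$-test rejects $\mathbb P$ with probability at most $1/3$. Suppose also that it rejects, with probability at least $2/3$, every law $\mathbb P'\le2\mathbb P$ with $\mathbb E_{\mathbb P'}[f(Y)-Pf]\ge\varepsilon$.

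Then there is an algorithm that, given a single pair, makes at most $\lceil16n^2/\varepsilon^2\rceil Q$ queries in $r$ rounds and returns $\hat f$ with $\mathbb E_{\mathbb P}|\hat f-Pf|\le4\varepsilon$.

The algorithm may depend on $\mathbb P$. The proof, in Section E, uses the duality between indistinguishability and approximation, which Bogdanov et al. [2016] developed for Boolean functions.

## 6 Conclusion

In the worst case over Gaussian predictions, replacing the Chebyshev sampler by a score-based test saves at most a factor of about two in queries per prediction. Removing the sequential steps costs either a superpolynomial amount of data or nearly $d$ queries.

The results concern black-box access. They do not cover tests that inspect the internals of the model, know its normalizing constant, or use the noise-conditional scores of a diffusion model. Our matching upper bound is for Gaussian predictions, and the threshold for general log-concave predictions remains open.

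## References

- A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. CRYPTO, 2016.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.
- M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- E. Dogariu. Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849, 2026.
- P. Glaser, D. Widmann, F. Lindsten, A. Gretton. Fast and scalable score-based kernel calibration tests. UAI, 2023. arXiv:2510.14711.
- P. Gopalan, L. Hu, G. Rothblum. On computationally efficient multi-class calibration. COLT, 2024.
- J. Hermans et al. A trust crisis in simulation-based inference? arXiv:2110.06581, 2021.
- M. F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. Commun. Stat. Simul. Comput., 1990.
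- W. Jitkrittum, H. Kanagawa, B. Schölkopf. Testing goodness of fit of conditional density models with kernels. UAI, 2020.
- W. Kong, G. Valiant. Spectrum estimation from samples. Ann. Statist., 2017.
- D. Lee, X. Huang, H. Hassani, E. Dobriban. T-Cal: An optimal test for the calibration of predictive models. JMLR, 2023.
- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
- L. K. Wenliang, H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087, 2020.
- D. Widmann, F. Lindsten, D. Zachariah. Calibration tests beyond classification. ICLR, 2021.
- H. Zhou, T. Suzuki. On complexity of Gaussian sampling. arXiv:2610.20492, 2026.

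# Supplementary Material

## A Linear Gaussian Models

All lower bounds use the following model. Let $M$ be a random matrix with $\|M\|^2\le\kappa-1$. Let $Y\sim\mathcal N(0,I_d)$, and let $\xi$ be standard Gaussian noise independent of $(M,Y)$. The input is $X=(M,MY+\xi)$, and the prediction is $\mathcal N(\mu,A^{-1})$ with

$$A=I+M^\top M,\qquad\mu=A^{-1}M^\top(MY+\xi).$$

Consequently

$$s_P(z)=-z+M^\top\xi+M^\top M(Y-z),\qquad Y-\mu=A^{-1}(Y-M^\top\xi).\tag{A.1}$$

If $M$ is independent of $Y$, the prediction is the exact posterior, so the law is calibrated. The alternatives make $M$ depend on $Y$. Unused coordinates correspond to zero columns of $M$. By a fixed rotation, we may choose $u$ as convenient.

Put $c^2=(\kappa-1)/4=\rho/(1-\rho)^2$. The Poisson kernel gives

$$\frac1{1+2c^2(1-\cos\theta)}=\kappa^{-1/2}\sum_{j\in\mathbb Z}\rho^{|j|}e^{ij\theta}.\tag{A.2}$$

We reveal Haar matrices one direction at a time. This technique is standard [see Chewi et al., 2023, Dereziński et al., 2026, Shamir, 2026].

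## B Hidden Determinants

### B.1 Two Lemmas

Let $k=2Q+1\ge3$, let $R$ be Haar distributed on $SO(k)$, and let $\sigma\in\{\pm1\}$. Since $k$ is odd, $U=\sigma R$ is uniform on the orthogonal matrices of determinant $\sigma$.

**Lemma B.1.** Any $k-1$ adaptively chosen products $Uv$ or $U^\top v$ can be simulated exactly without knowing $\sigma$.

*Proof.* Suppose that the answers so far determine $U$ on a subspace $E$ of dimension $j\le k-2$, with image $F$. Suppose also that, given these answers, the restriction $E^\perp\to F^\perp$ is uniform on one of the two components of $O(k-j)$. This holds initially.

A new product $Uv$ is determined by $Uv'$, where $v'$ is the normalized component of $v$ in $E^\perp$. Since $k-j\ge2$, the group $SO(k-j)$ acts transitively on the sphere. Hence $Uv'$ is uniform on the unit sphere of $F^\perp$, on either component. Given $Uv'$, invariance under its stabilizer makes the remaining restriction uniform on a component of $O(k-j-1)$.

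Products with $U^\top$ are symmetric. Each of the first $k-1$ products starts with $j\le k-2$, so induction completes the proof. ∎

**Lemma B.2.** Let $B=I+c^2(2I-U-U^\top)$, with $\sigma$ uniform and independent of $R$. Then

$$\mathbb E[\sigma B^{-1}]=\gamma I,\quad\text{where}\quad\gamma=\frac{2\rho^k}{k(1+\rho)^2}\ge\frac{\rho^k}{2k},$$

and $\mathbb E[B^{-1}\mid\sigma=-1]\preceq2\kappa^{-1/2}I$.

*Proof.* The eigenvalues of $R$ are $1$ and $e^{\pm i\theta_1},\dots,e^{\pm i\theta_Q}$. By the Weyl integration formula [Meckes, 2019, Chapter 3], the angles have intensity

$$\frac2\pi\sum_{l=0}^{Q-1}\sin^2\big((l+\tfrac12)\theta\big)=\frac1\pi\Big(Q-\sum_{l=0}^{Q-1}\cos\big((2l+1)\theta\big)\Big)\quad\text{on }(0,\pi).$$

For $j\ge1$, it follows that $\mathbb E\operatorname{tr}R^j$ equals $0$ if $j$ is odd and smaller than $k$, and equals $1$ otherwise. Invariance under conjugation gives $\mathbb ER^{\pm j}=k^{-1}(\mathbb E\operatorname{tr}R^j)I$.

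By (A.2), $B^{-1}=\kappa^{-1/2}\sum_j\rho^{|j|}\sigma^jR^j$. Only odd $j$ with $|j|\ge k$ contribute to $\mathbb E[\sigma B^{-1}]$. Their sum is $2\kappa^{-1/2}\rho^k/(k(1-\rho^2))=\gamma$. Likewise,

$$\mathbb E[B^{-1}\mid\sigma=-1]=\kappa^{-1/2}\Big(1+\frac2k\cdot\frac{\rho^2-\rho^k}{1-\rho^2}\Big)I,$$

and the last fraction is at most $Q$. ∎

### B.2 Proof of Theorem 3.1

**Construction** Take $b=\lfloor d/k\rfloor\ge d/(2k)$ blocks of size $k$. Let $M$ be block diagonal with blocks $M_a=c(I-U_a)$, where $U_a=\sigma_aR_a$. The $R_a$ are independent Haar matrices on $SO(k)$, independent of $Y$, $\xi$ and the signs. The blocks $A_a$ of $A$ then have the form in Lemma B.2.

Let $u$ have entry $b^{-1/2}$ at the first coordinate of each block, and zeros elsewhere.

Under $\mathbb P_0$ the signs are i.i.d. uniform and independent of $Y$, which proves claim 1. Under $\mathbb P_1$ they are independent given $Y$, with

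$$\mathbb E_1[\sigma_a\mid Y]=h(Y_{a,1}),\qquad h(t)=2\Phi(t-1)-1 .$$

The blocks are independent under both laws. The likelihood ratio of block $a$ is $1+\sigma_ah(Y_{a,1})\le2$.

**Indistinguishability** Give the test both $Y$ and $\xi$. By (A.1), a query at $z$ can be answered from the two products $U_av$ and $U_a^\top(\xi_a+cv)$ in each block, where $v=Y_a-z_a$. Hence $Q$ queries use at most $k-1$ products per block.

Condition on the targets, noises and signs of all $n$ pairs. The matrices $U_a$ of all blocks and all pairs are then independent, so each can be replaced by its own copy of the simulator in Lemma B.1. The output becomes a function of the targets, the noises and independent randomness. These have the same joint law under $\mathbb P_0$ and $\mathbb P_1$, which proves claim 2.

**Miscalibration** For $Z\sim\mathcal N(0,1)$, Gaussian integration by parts gives

$$\mathbb E[Zh(Z)]=\frac{e^{-1/4}}{\sqrt\pi}>0.43,\qquad\mathbb E[(Z^2-1)h(Z)]=\frac{e^{-1/4}}{2\sqrt\pi}>0.21 .$$

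By (A.1) and Lemma B.2,

$$\mathbb E_1(Y-\mu)_{a,1}=\mathbb E_0\big[\sigma_ah(Y_{a,1})\,e_1^\top A_a^{-1}Y_a\big]=\gamma\,\mathbb E[Zh(Z)] .$$

Thus $\mathbb E_1\Delta\ge0.43\sqrt b\,\gamma\ge\sqrt d\rho^k/(7k^{3/2})$.

Let $W_a$ be the contribution of block $a$ to $W$. Under $\mathbb P_0$ it has the law $\chi^2_k$. Its average over $\xi_a$ is $Y_a^\top A_a^{-1}Y_a+k-\operatorname{tr}A_a^{-1}$. Therefore

$$\mathbb E_1W_a-k=\gamma\,\mathbb E\big[h(Y_{a,1})(\|Y_a\|^2-k)\big]\ge0.21\gamma .$$

Summing over the blocks gives the bound on $\mathbb E_1W$.

The bound on the likelihood ratio gives

$$\mathbb E_1(Y-\mu)_{a,1}^2\le2,\qquad\mathbb E_1\|(Y-\mu)_a\|^2\le2k,\qquad\mathbb E_1(W_a-k)^2\le4k .$$

The blocks are independent and the unused coordinates are standard Gaussian, so the rest of claim 3 follows.

Finally, under $\mathbb P_1$ the density of $Y$ given $X$ is proportional to the predicted density times $\prod_a\Phi(\sigma_a(y_{a,1}-1))$. Since $0<(-\log\Phi)''<1$, claim 4 holds. ∎

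### B.3 Proof of Proposition 3.3

Let $k=2Q+1$, and define $c$, $U$ and $B$ as above with $\kappa/2$ in place of $\kappa$. Use coordinates $(y_0,y')\in\mathbb R\times\mathbb R^k$, let $u$ select $y_0$, and set

$$M=\big[\sqrt{Ck}\,e_1,\;c(I-U)\big],$$

where $C$ is an absolute constant chosen below. For small $c_0$ we have $Ck\le\kappa/2$, so $\|M\|^2\le\kappa-1$. The predicted standard deviation of $Y_0$ is

$$\tau=(1+Ck\,e_1^\top B^{-1}e_1)^{-1/2}.$$

Under $\mathbb P_0$, let $\sigma$ be uniform and independent of $Y$. Given $U$, the pair $(\Delta,Y_0)$ is centered Gaussian with correlation $\tau$. Hence

$$\mathbb E_0[\operatorname{sign}\Delta\operatorname{sign}Y_0\mid U]=\tfrac2\pi\arcsin\tau=:\varphi .$$

If $\sigma=1$, then $U$ fixes a uniformly distributed unit vector $v$, so $e_1^\top B^{-1}e_1\ge v_1^2$. The density of $\sqrt k\,v_1$ is bounded uniformly in $k\ge3$. We can therefore choose $C$ so that $\mathbb E[\varphi\mid\sigma=1]\le0.1$.

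If $\sigma=-1$, Lemma B.2 bounds the mean of $Ck\,e_1^\top B^{-1}e_1$ by $3Cc_0$. We can therefore choose $c_0$ so that $\mathbb E[\varphi\mid\sigma=-1]\ge0.9$.

Let $\mathbb P_1$ have likelihood ratio $1-5\varepsilon\sigma\operatorname{sign}Y_0$. Then $\mathbb E_1\operatorname{sign}\Delta=-5\varepsilon\,\mathbb E_0[\sigma\varphi]\ge2\varepsilon$, as required.

Given all targets and noises, Lemma B.1 lets us run any test while reading $\sigma^i$ only when $P^i$ receives its $(Q+1)$-th query. The signs are conditionally independent. Each sign that is read adds $-\frac12\log(1-25\varepsilon^2)\le25\varepsilon^2$ to the Kullback–Leibler divergence of the null transcript from the alternative transcript. By Pinsker's inequality this divergence must be at least $2/9$. The expected number of signs read under $\mathbb P_0$ is therefore at least $2/(225\varepsilon^2)$. ∎

## C Lower Bound in Theorem 4.1

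We use a block version of the path quadratic from optimization lower bounds [Nesterov, 2004], with a hidden rotation in each block. A test with few rounds learns only inner products between nearby blocks. We then bound what those inner products reveal about the two ends of the path.

### C.1 Construction

Let $J$ be the largest integer for which $L=2rJ+2$ satisfies

$$\rho^L\ge40\sqrt{\kappa Q_\star/d}.\tag{C.1}$$

Then $J=\lfloor(1-o(1))Q_\star/r\rfloor$ and $L\le2Q_\star$. If $J<2$ the lower bound is trivial, so assume $J\ge2$.

Use $L$ layers, each of dimension $D=\lfloor d/L\rfloor\ge d/(4Q_\star)$. For $R_1,\dots,R_L\in O(D)$, define

$$(My)_l=c(y_{l+1}-G_ly_l),\qquad G_l=R_{l+1}R_l^\top,\qquad1\le l<L .$$

The $(l,l')$ block of $A^{-1}$ is $(A_0^{-1})_{ll'}R_lR_{l'}^\top$. Here $A_0=I+c^2\Lambda$, and $\Lambda$ is the Laplacian of the path on $L$ vertices. Since $0\preceq\Lambda\preceq4I$, the predictions lie in $\mathcal G(d,\kappa)$.

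Let $u$ lie in layer $L$. Write $Y_1=(g+g')/\sqrt2$ with independent standard Gaussians $g,g'$. This splitting keeps the true posterior smooth.

Let $\zeta,\zeta'$ be uniform unit vectors in $\mathbb R^D$, independent of $(g,Y,\xi)$. Given all these variables, draw the $R_l$ independently and uniformly, subject only to

$$R_1\zeta=g/\|g\|,\qquad R_L\zeta'=u .$$

Under $\mathbb P_0$ the vectors $\zeta$ and $\zeta'$ are independent. The $R_l$ are then independent Haar matrices, independent of $Y$, so $\mathbb P_0$ is calibrated. Under $\mathbb P_1$ we set $\zeta=\zeta'$.

**The law $\mathbb P_1$ is biased** By (A.2), the sequence $\kappa^{-1/2}\rho^{|j|}$ is the Green function of $I+c^2\Lambda$ on the infinite path. Let $x$ be its restriction to $0\le j<L$. Deleting the two boundary edges removes nonnegative terms, so $A_0x\le e_1$ entrywise.

The matrix $A_0$ is diagonally dominant with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Hence

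$$\beta:=(A_0^{-1})_{L1}\ge\kappa^{-1/2}\rho^{L}.$$

Under $\mathbb P_1$, equation (A.1) gives $\Delta=\beta\|g\|/\sqrt2+\Delta'$. Given $g$ and the rotations, $\Delta'$ is centered Gaussian with variance at most $u^\top A^{-1}u\le1$.

We have $\beta\le1$, $\operatorname{Var}\|g\|\le1$ and $\mathbb E\|g\|\ge\sqrt{D/2}$. Thus $\operatorname{Var}\Delta\le2$, and (C.1) gives $\mathbb E\Delta\ge\beta\sqrt D/2\ge10$. Finally,

$$\mathbb E\|Y-\mu\|^2=\mathbb E\|A^{-1}Y\|^2+\mathbb E\|A^{-1}M^\top\xi\|^2\le2d .$$

### C.2 Reduction to a Banded Gram Matrix

Let $w\ge6rQ$ with $D\ge800w$. Let $Z_1,\dots,Z_J$ be independent $D\times w$ standard Gaussian matrices, and define

$$\Gamma=\Big((Z_i^\top Z_j)_{|i-j|\le1},\;Z_1^\top\zeta,\;Z_J^\top\zeta'\Big).$$

**Lemma C.1.** Any $Q$ queries in $r$ rounds can be simulated from $\Gamma$, $(g,Y,\xi)$ and independent randomness. The simulator is the same under $\mathbb P_0$ and $\mathbb P_1$.

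*Proof.* Put $v=Y-z$. By (A.1), a query at $z$ needs only the products $G_lv_l$ and $G_l^\top(\xi_l+cv_{l+1})$. Each of these applies some $R_l^\top$ to a vector known at the start of the round, and then applies $R_{l\pm1}$. In total, each $R_l^\top$ is applied at most $2Q$ times.

Split the layers into $J$ consecutive groups of size $2r$, with one extra layer in the first group and one in the last. Give each layer in group $j$ its own *stock* of $2Q$ columns of $Z_j$.

Let $V_l$ be the subspace on which $R_l$ has been fixed. Initially $V_1=\operatorname{span}\zeta$, $V_L=\operatorname{span}\zeta'$, and the other subspaces are zero. Extend the rotations by two rules.

1. To compute $R_l^\top x$ for $x\notin R_lV_l$, take the next stock vector of layer $l$. Map its normalized component in $V_l^\perp$ to the normalized component of $x$ in $(R_lV_l)^\perp$.
2. To compute $R_lx$ for $x\notin V_l$, map the normalized component of $x$ in $V_l^\perp$ to a fresh uniform unit vector in $(R_lV_l)^\perp$.

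Unused stock vectors are independent of the past. Each rule therefore draws from the correct conditional law of $R_l$, under both hypotheses.

In each round, perform all steps of type 1 before any step of type 2. Regard $\zeta$ and $\zeta'$ as belonging to layers $1$ and $L$. By induction, after $t$ rounds $V_l$ is spanned by linear combinations of vectors belonging to layers within distance $t$ of $l$.

Store the elements of $V_l$ only through their coefficients in these combinations. The two rules then require only inner products between vectors whose layers differ by at most $2r$. All such inner products are contained in $\Gamma$, apart from the known values $\|\zeta\|=\|\zeta'\|=1$. ∎

### C.3 The Information in the Band

Write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ for the squared Hellinger distance.

**Lemma C.2.** The two laws of $\Gamma$ satisfy

$$H^2\le9D^2(196\,w/D)^{J-1}+8Je^{-w}.$$

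*Proof.* Write the QR decomposition of $Z_j$ as a uniform orthonormal frame $F_j$ times an independent triangular matrix. Put $C_j=F_j^\top F_{j+1}$ and $C=(C_j)_{j<J}$. It suffices to compare the two laws of $(C,F_1^\top\zeta,F_J^\top\zeta')$.

**A recursion** Decompose $F_{j+1}=F_jC_j+N_jS_j$, where $S_j=(I-C_j^\top C_j)^{1/2}$. Given $F_1,\dots,F_j$, $\zeta'$ and $C_j$, the frame $N_j$ is uniform in the orthogonal complement of $F_j$. Hence $a_j=F_j^\top\zeta'$ satisfies

$$a_{j+1}=C_j^\top a_j+\sqrt{1-\|a_j\|^2}\,S_j\omega_j .\tag{C.2}$$

Here $\omega_j$ is distributed as the first $w$ coordinates of a uniform unit vector in $\mathbb R^{D-w}$. The vector $a_1$, the $C_j$ and the $\omega_j$ are mutually independent.

Let $a_j'$ follow (C.2) with the same $C_j$ and $\omega_j$, starting from an independent copy of $a_1$. The law under $\mathbb P_1$ is that of $(C,a_1,a_J)$. Under $\mathbb P_0$, the vector $F_1^\top\zeta$ is independent of the frames and of $\zeta'$, so the law is that of $(C,a_1,a_J')$.

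**Contraction** Put $\delta=7\sqrt{w/D}\le1/4$. A coordinate of a uniform unit vector in $\mathbb R^N$ exceeds $t$ with probability at most $e^{-Nt^2/2}$. Two $1/4$-nets of size at most $9^w$ therefore give

$$\Pr(\|C_j\|>\delta)\le81^we^{-49w/8}\le e^{-w}.$$

A single net gives the same bound for each of $\|\omega_j\|$, $\|a_j\|$ and $\|a_j'\|$.

Condition on $a_1$, $a_1'$, $C$ and $\omega_1,\dots,\omega_{J-2}$. Outside an event of probability $4Je^{-w}$, all of the above norms that are determined by these variables are at most $\delta$. On the ball of radius $\delta$, each of the first $J-2$ steps of (C.2) then has Lipschitz constant at most $\delta+\delta^2/\sqrt{1-\delta^2}\le2\delta$. Thus

$$e:=\|a_{J-1}-a_{J-1}'\|\le(2\delta)^{J-1}.$$

**The last step** After a common invertible affine map, the conditional laws of $a_J$ and $a_J'$ become those of $\omega$ and $\theta+\lambda\omega$. Both $\|\theta\|$ and $|\log\lambda|$ are at most $\delta e/(1-\delta^2)\le e$.

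The density of $\omega$ is $f(x)\propto(1-\|x\|^2)_+^\nu$ with $\nu=(D-2w-2)/2$. Moreover, $1-\|\omega\|^2\sim\operatorname{Beta}(\nu+1,w/2)$. Therefore

$$\|\nabla\sqrt f\|_{L^2}^2\le\nu^2\,\mathbb E(1-\|\omega\|^2)^{-2}=\nu^2\frac{(\nu+w/2)(\nu+w/2-1)}{\nu(\nu-1)}\le D^2 .$$

Translation by $\theta$ thus moves $\sqrt f$ by at most $D\|\theta\|$ in $L^2$. Dilations act unitarily with generator $x\cdot\nabla+w/2$, so dilation by $\lambda$ moves it by at most $2D|\log\lambda|$. The conditional Hellinger distance is therefore at most $3De$.

Averaging its square, and using $H^2\le2$ on the exceptional event, proves the lemma. ∎

### C.4 Completion of the Proof

Take $w=6rQ+\lceil Q_\star\log d\rceil$. Since $r\le Q_\star=d^{o(1)}$ and $d/Q\ge d^\eta$, we have

$$\frac{D}{196w}=(d/Q)^{1-o(1)},\qquad e^{-w}\le d^{-J},\qquad D^2\le(d/Q)^{2/\eta}.$$

In particular, $D\ge800w$ for large $d$.

The variables $(g,Y,\xi)$ are independent of $\Gamma$ and have the same law under both hypotheses. By Lemma C.1, the output of a test is thus a randomized function of $n$ independent copies of $\Gamma$. Its two rejection probabilities differ by at most $\sqrt{nH^2}$. Lemma C.2 now gives

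$$n_\star(Q,r)\ge\frac1{9H^2}\ge(d/Q)^{(1-o(1))Q_\star/r-O_\eta(1)}.\qquad∎$$

## D Upper Bound in Theorem 4.1

**Query count** We may replace $r$ by $\min(r,\lfloor\eta Q_\star/3\rfloor)$, since this changes $Q_\star/r$ by $O_\eta(1)$. Algorithm 1 makes $r(Jm+1)+2$ queries in $r$ rounds. Choose

$$m=\lfloor(Q-r-2)/(rJ)\rfloor .$$

Since $rJ\le(1+\eta/3)Q_\star$, for large $d$ we have $1\le m\le d$ and $m=Qd^{-o(1)}$.

**Mean** The identity $T_J\circ T_{2r}=T_{2rJ}$ gives

$$p(\lambda):=\prod_{i=1}^Jp_i(\lambda)=\frac{T_{2rJ}(\chi(\lambda))}{T_{2rJ}(\chi(0))}.$$

Since $\chi(0)=(\rho+\rho^{-1})/2$, we have $|p|\le2\rho^{2rJ}\le2d^{-1/2}$ on $[1,\kappa]$.

The matrices $\Pi_i$ are independent with mean $I$, and $\sum_iq_i\prod_{j<i}p_j=(1-p)/\lambda$ by telescoping. Hence

$$\mathbb E[\widehat\Delta\mid P,Y]=u^\top(I-p(A))(Y-\mu).$$

Under a calibrated law $\mathbb E\widehat\Delta=0$. Under a biased law $\mathbb E\widehat\Delta\ge10-2\sqrt2>7$.

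**Variance** We have $T_{2r}(\chi(0))-t_i\ge\chi(0)-1=2/(\kappa-1)$. It follows that $|p_i|\le\kappa-1$ and $|q_i|\le\kappa$ on $[1,\kappa]$. For fixed $x$,

$$\mathbb E\|\Pi_ix\|^2=\Big(1+\frac{d-1}m\Big)\|x\|^2\le\frac{2d}m\|x\|^2 .$$

Therefore $\mathbb E[\|\hat x\|^2\mid P,Y]\le J^2(2\kappa^2d/m)^J$. Under either hypothesis $\mathbb E\|s_P(Y)\|^2\le2\kappa^2d$, so

$$\mathbb E\widehat\Delta^2\le V:=2\kappa^2d\,J^2\,(2\kappa^2d/m)^J .$$

By Chebyshev's inequality, $n=\lceil V\rceil$ pairs make both error probabilities at most $1/9$. Finally, $2\kappa^2d/m=(d/Q)^{1+o(1)}$ and $J\le Q_\star/r+1$. Hence

$$n_\star(Q,r)\le(d/Q)^{(1+o(1))Q_\star/r+O_\eta(1)}.\qquad∎$$

## E Tests Compute Expectations

We prove Proposition 5.1. Expectations are under $\mathbb P$ unless indicated otherwise. Put $g=f(Y)-Pf$, so that $|g|\le1$ and $\mathbb Eg=0$.

Consider algorithms that see one pair, make at most $Q$ queries in $r$ rounds, and return a number in $[-1,1]$. Let $\mathcal A$ be the set of their mean outputs, viewed as functions of $(P,Y)$. This set is convex and symmetric, and it contains the constant $1$.

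Suppose that the $L^1(\mathbb P)$ distance from $g$ to $4n\mathcal A$ exceeds $2\varepsilon$. By the Hahn–Banach theorem, there is a function $h$ with $|h|\le1$ and

$$\mathbb E[hg]\ge2\varepsilon+4n\sup_{a\in\mathcal A}|\mathbb E[ha]| .$$

Thus $\mathbb E[hg]\ge2\varepsilon$, and $|\mathbb E[ha]|\le1/(4n)$ for all $a\in\mathcal A$.

Let $\mathbb P'$ have density $1+(h-\mathbb Eh)/2\in[0,2]$ with respect to $\mathbb P$. Then

$$\mathbb E_{\mathbb P'}g\ge\varepsilon,\qquad|\mathbb E_{\mathbb P'}a-\mathbb Ea|\le\frac1{4n}\quad\text{for all }a\in\mathcal A .$$

Change the laws of the $n$ pairs from $\mathbb P$ to $\mathbb P'$ one at a time. When the other pairs are generated internally, the rejection probability of the test is an element of $\mathcal A$ as a function of the remaining pair. Each change therefore moves the rejection probability by at most $1/(4n)$. The total change is at most $1/4$, which contradicts the assumed gap of $1/3$.

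Hence some $a\in\mathcal A$ satisfies $\mathbb E|g-4na|\le3\varepsilon$. Run its algorithm independently $\lceil16n^2/\varepsilon^2\rceil$ times in parallel, and let $\bar a$ be the average output. Then $4n\,\mathbb E|\bar a-a|\le\varepsilon$. The estimate $\hat f=f(Y)-4n\bar a$ therefore satisfies $\mathbb E|\hat f-Pf|\le4\varepsilon$. ∎
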